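# A short proof that few labeled target data suffice: fine-tuning guarantees from first-order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised domain adaptation (SSDA) combines a small labeled target sample with large source and unlabeled samples. Ha and Chen proved that, under a confounded additive shift of dimension $r$ in an anticausal linear model, their estimator FT-DIP needs a number of target labels of order $r$, whatever the ambient dimension. We give a short proof of this theorem, with weaker hypotheses and a sharper bound. The source normal equations show that the target oracle almost satisfies the fine-tuning constraint. The optimality condition of the fine-tuning problem then turns this into a risk bound. The only probabilistic input is the concentration of a sample second-moment matrix. We also derive the companion upper and lower bounds for all three intervention models of Ha and Chen.

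## 1 Introduction

A linear predictor fitted to target data alone needs a number of labels comparable to the dimension $d$. If a related source domain differs from the target in only $r\ll d$ directions, one hopes to learn the other directions from the source and to spend the target labels on these $r$. Ha and Chen [7] made this precise for anticausal linear structural causal models (SCMs). Their first main theorem, [7, Theorem 4.1], bounds the excess risk of FT-DIP, which fine-tunes a domain invariant projection (DIP) estimator inside an estimated $r$-dimensional affine space.

The difficulty is that this affine space is built from an estimated starting point, an estimated eigenspace and an estimated covariance matrix. The proof in [7] compares each with its population version and then follows the three errors through the solution of a constrained least squares problem.

We show that it is enough to control one number: the amount by which the oracle violates the empirical constraint. By the source normal equations, this violation is a sum of three terms, each of which is bounded directly by an error in second moments.

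### 1.1 Our contributions

Our contributions are two-fold. First, we prove [7, Theorem 4.1] for the same estimator in a stronger form, Theorem 1. The complete proof is in Appendices A and B and uses no result of [7]. Table 1 shows what it replaces. Second, we treat the other five main theorems of [7] in Appendices C and D. These two appendices are not needed for Theorem 1.

| Task | Proof in [7] | Proof here |
|---|---|---|
| Starting point | Closed form of population DIP; error bounds for least squares and for DIP | Normal equations and a norm bound |
| Estimated subspace | Two uses of the Davis–Kahan theorem; alignment of bases | Weyl's inequality |
| Effect of the estimated constraint | Intermediate optimization problem; perturbation of its linear system | The identity (9) |
| Target sample | Restricted eigenvalues via the matrix deviation inequality; a Gaussian width; vector concentration with an entropy integral | First-order optimality and Lemma A.1 in dimension $r+2$ |

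*Table 1. Ingredients of the two proofs of the FT-DIP bound.*

### 1.2 Related work

*Domain adaptation under SCMs.* The models, estimators and rates below are due to Ha and Chen [7], whose proof is the only earlier one we know. As they do, we condition on everything except the labeled target sample. DIP goes back to [1] and was studied under SCMs in [3]. Our identity (7) is the gradient form of the risk decomposition under additive shifts familiar from anchor regression [12]; see also [4]. Kostin et al. [8] study a different use of few target labels, namely aggregation of candidate invariant predictors.

*Regression on a learned subspace.* Splitting the risk into a low-dimensional estimation term and a representation error is standard in few-shot learning [5].

*Proof techniques.* Combining first-order conditions with uniform convergence of gradients is an established route to fast rates [6, 11]. Lemma A.2 is a known projection bound; see [10]. The block argument in Appendix C.2 follows ideas from [2, 9]. Appendix D applies Assouad's method [13] to variants of the hard instances in [7]. What we add is the reduction to the constraint violation and the direct bound on it.

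## 2 Preliminaries and background

In this section, we recall the setting of [7] and write its subspace fine-tuning methods in a common form.

### 2.1 SSDA problem setup

Domain $0$ is the target and domains $1,\dots,M$ are sources. Domain $m$ supplies $n_m$ labeled copies of $(X^{(m)},Y^{(m)})\in\mathbb R^d\times\mathbb R$ and $N_m$ unlabeled copies of $X^{(m)}$. All observations are independent.

We write $\|\cdot\|$ for the Euclidean and operator norms, $s_j(\cdot)$ for the $j$-th largest singular value, and $\lesssim$ for inequality up to a universal constant. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{s>0:\mathbb E e^{\xi^2/s^2}\le2\}$, so that $\mathbb E\xi^2\le\|\xi\|_{\psi_2}^2$. For a random vector, we take the supremum over unit directions.

**Assumption 1 (Sub-Gaussian anticausal linear SCMs).** In each domain,
$$Y^{(m)}=\epsilon_Y^{(m)},\qquad X^{(m)}=B^{(m)}X^{(m)}+b^{(m)}Y^{(m)}+\epsilon_X^{(m)}.$$
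The matrices $I-B^{(m)}$ and $\Sigma_m=\mathbb E X^{(m)}X^{(m)\top}$ are invertible. The two noise terms are centered, and they are independent except in the target domain of Assumption 2. Moreover, $\|X^{(m)}\|_{\psi_2}\le\sigma_X$ and $\|Y^{(m)}\|_{\psi_2}\le\sigma_Y$.

Let $\beta^\star$ (the oracle) and $\beta_{\rm LS}$ be the population least squares coefficients in domains $0$ and $1$. The target excess risk of $x\mapsto\beta^\top x$ under squared loss is
$$\mathcal E(\beta)=\|\beta-\beta^\star\|_\Sigma^2,\qquad\text{where }\|u\|_\Sigma^2=u^\top\Sigma_0u.$$
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalue among all $\Sigma_m$. Put $\bar\kappa=\lambda_+/\lambda_-$ and $\kappa=\sigma_X^2/\lambda_-\ge1$; the latter is $\kappa_{\min}$ in [7]. The matrix $\widehat\Sigma_m$ is the empirical version of $\Sigma_m$ from the unlabeled sample. Throughout,
$$1\le r<d,\qquad\delta\in(0,1/5),\qquad t=\log(1/\delta)>1,\qquad d_\delta=d+t.$$

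### 2.2 Fine-tuning on an estimated subspace

Take a starting point $\widetilde\beta$, an orthogonal projector $P$, a symmetric matrix $\widehat\Sigma$ and a radius $\varrho$. The *fine-tuned estimator* $\widehat\beta$ is any minimizer of the empirical squared loss on the labeled target sample over
$$K=\big\{\beta:\ P\widehat\Sigma(\beta-\widetilde\beta)=0,\ \ \|(I-P)\widehat\Sigma\beta\|\le\varrho\big\}.\tag{1}$$
In the notation of [7], $P=\widehat Q\widehat Q^\top$. Our bounds involve
$$\eta_0=\lambda_-\kappa^2\Big(\frac{\varrho}{\lambda_-}+\frac{\sigma_Y}{\sigma_X}\Big)^2.$$

## 3 Excess risk guarantees under linear SCMs

We first state the main theorem and check that it contains [7, Theorem 4.1]. We then state the companion results. In each theorem, $c_1$ is a sufficiently large universal constant.

### 3.1 Confounded additive shift interventions

**Assumption 2 (CA shift).** Domains $0$ and $1$ share $B$ and $b$. The target noise is $\epsilon_X^{(0)}=WZ+\xi_X$ and $\epsilon_Y^{(0)}=w_Y^\top Z+\xi_Y$. Here $(\xi_X,\xi_Y)$ has the law of the noise in domain $1$, and $Z\in\mathbb R^r$ is independent of it, centered, with identity covariance. The matrix $W+bw_Y^\top$ has rank $r$.

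With $H=(I-B)^{-1}$, the eigen-gap condition number ($\kappa_{\text{d-gap}}$ in [7]) is
$$\kappa_{\rm ca}=\frac{\sigma_X^2}{s_d(H)^2\,s_r(W+bw_Y^\top)^2}.$$

- *FT-DIP.* Let $\widehat V$ hold the $r$ leading orthonormal eigenvectors of $\widehat\Sigma_0-\widehat\Sigma_1$, ordered by absolute eigenvalue, and let $P=I-\widehat V\widehat V^\top$. The starting point $\widetilde\beta$ is the DIP estimator, which minimizes the empirical risk of domain $1$ over the range of $P$. Fine-tune over (1) with $\widehat\Sigma=\widehat\Sigma_0$.

**Theorem 1 (FT-DIP upper bound).** *Under Assumptions 1 and 2, suppose that*
$$n_0\ge\max\{r,t\},\qquad n_1,N_0\ge c_1\kappa^2d_\delta,\qquad N_1\ge d_\delta,\qquad\varrho\ge2\lambda_+\|\beta^\star\|.$$
*Then, with probability at least $1-4\delta$, FT-DIP satisfies*
$$\mathcal E(\widehat\beta)\lesssim\eta_0\,\frac{r+t}{n_0}+\sigma_Y^2\kappa^4\kappa_{\rm ca}\Big(\frac{d_\delta}{n_1}+\frac{d_\delta}{N_1}+\frac{d_\delta}{N_0}\Big).$$

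The proof is in Appendix B. For comparison, [7, Theorem 4.1] assumes $\delta<1/10$ and, for a large universal constant $c$,
$$n_0\ge rt,\qquad n_1\ge c\kappa^2dt,\qquad N_1\ge c\kappa_{\rm ca}^2d_\delta,\qquad N_0\ge c\max\{1,\kappa^2,\kappa_{\rm ca}^2\}d_\delta,$$
$$\varrho\ge c\lambda_+\big(\|\beta^\star\|+\bar\kappa^{3/2}\|\beta_{\rm LS}\|+\bar\kappa^{3/2}\sigma_Y/\sigma_X\big).$$
It concludes that, with probability at least $1-10\delta$,
$$\mathcal E(\widehat\beta)\lesssim\bar\kappa^3\eta_0\,\frac{rt}{n_0}+C\Big(\frac{dt}{n_1}+\frac{d_\delta}{N_1}+\frac{d_\delta}{N_0}\Big),$$
where $C=\lambda_+(\|\beta^\star\|+\|\beta_{\rm LS}\|+\|\beta_{\rm DIP}\|+\sigma_Y/\sigma_X)^2\,\mathrm{poly}(\bar\kappa,\kappa,\kappa_{\rm ca})$ and $\beta_{\rm DIP}$ is the population DIP estimator.

We have $\kappa_{\rm ca}\ge1$ by (8) below, and
$$r+t\le2rt,\qquad d_\delta\le2dt,\qquad\sigma_Y^2\le\kappa\lambda_+(\sigma_Y/\sigma_X)^2.\tag{2}$$
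Hence the hypotheses of [7, Theorem 4.1] imply ours, and our conclusion implies theirs. In the leading term, Theorem 1 saves a factor $\bar\kappa^3$ and replaces $rt$ by $r+t$.

### 3.2 Anticausal weight shift interventions

**Assumption 3 (AW shift).** All domains share $B$ and the noise law, and $r+1\le M\le d$. With $h_m=(I-B)^{-1}b^{(m)}$, the matrix $F=[h_2-h_1,\dots,h_M-h_{M-1}]$ has rank $r$. Its column space contains $h_0-h_1$ but not $h_1$, and $h_0\ne h_m$ for $m\ge1$.

Put $\nu^2=\operatorname{Var}(Y^{(m)})$, $\bar n=\min_{m\ge1}n_m$ and $\kappa_{\rm aw}=\sigma_X/(\nu\,s_{r+1}([h_1,F]))$.

- *FT-CIP.* Estimate $h_m$ by $\widehat h_m=\sum_iX_i^{(m)}Y_i^{(m)}/\sum_i(Y_i^{(m)})^2$. Let $\widehat V$ hold the top $r$ left singular vectors of the plug-in matrix $\widehat F$. The starting point minimizes the average of the $M$ empirical source risks subject to $\widehat V^\top\beta=0$. Fine-tune over (1) with $\widehat\Sigma=\widehat\Sigma_1$ and $\ker P=\operatorname{col}[\widehat h_1,\widehat V]$.

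**Theorem 2 (FT-CIP upper bound).** *Under Assumptions 1 and 3, suppose that*
$$n_0\ge\max\{r,t\},\qquad\bar n,N_1\ge c_1\kappa^2d_\delta,\qquad\bar n\ge c_1t\sigma_Y^4/\nu^4,\qquad\varrho\ge2\lambda_+\|\beta^\star\|.$$
*Then, with probability at least $1-(2M+3)\delta$, FT-CIP satisfies*
$$\mathcal E(\widehat\beta)\lesssim\eta_0\,\frac{r+t}{n_0}+\sigma_Y^2\kappa^4(1+\kappa_{\rm aw}^2)\Big(\frac{d_\delta}{\bar n}+\frac{d_\delta}{N_1}\Big).$$

The proof is in Appendix C.1. It applies whether $\widehat h_m$ and the starting point use the same source samples or, as in [7], separate ones. By (2), Theorem 2 implies [7, Theorem 4.5].

### 3.3 Sparse connectivity shift interventions

**Assumption 4 (SC shift).** Domains $0$ and $1$ share $b$ and the noise law. The matrices $B^{(0)}$ and $B^{(1)}$ differ in a set $S$ of $r$ columns.

- *FT-OLS-Src.* Let $\widetilde\beta$ be the least squares estimator in domain $1$. Minimize the empirical target risk subject to $\|\beta\|\le\rho$ and $\|\beta-\widetilde\beta\|_1\le\gamma$.

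**Theorem 3 (FT-OLS-Src upper bound).** *Under Assumptions 1 and 4, let $d\ge3$ and $\ell=\log d+t$. Suppose that $n_0\ge\ell$, $n_1\ge c_1\kappa^2d_\delta$, $\rho\ge\|\beta^\star\|$ and $\gamma=\|\beta^\star-\widetilde\beta\|_1$. Then, with probability at least $1-3\delta$, FT-OLS-Src satisfies*
$$\mathcal E(\widehat\beta)\lesssim\lambda_-\kappa^2\Big(\rho+\frac{\sigma_Y}{\sigma_X}\Big)^2\frac{r\ell}{n_0}+\sigma_Y^2(z+z^2),\qquad z=\kappa^2\sqrt{\frac{d\,d_\delta\,\ell}{n_0n_1}}.$$

The proof is in Appendix C.2. By (2) and the bound $z\le2\kappa^2td\sqrt{\log d/(n_0n_1)}$, Theorem 3 implies [7, Theorem 4.3].

### 3.4 Minimax lower bounds

**Theorem 4 (Lower bounds).** *Fix one of Assumptions 2–4, a number $\sigma>0$ and any sample sizes, with $N_0=0$ in the AW case. For every estimator $\widehat\beta$ there is a Gaussian instance of the model, with label variances in $[\sigma^2,2\sigma^2]$, on which*
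$$\mathbb E\,\mathcal E(\widehat\beta)\ge\frac{\sigma^2}{288}\min\Big\{1,\frac r{n_0}\Big\}.$$

The proof is in Appendix D. This recovers [7, Theorems 4.2, 4.4 and 4.6]. Those statements are printed without the minimum with $1$, but their proofs contain it. It cannot be dropped, because $\mathcal E(0)\le\sigma_Y^2$.

## 4 Discussion

In the proof of Theorem 1, the causal model serves to show that the source and target risk gradients differ by a vector in a fixed low-dimensional space. Once that space is estimated, stationarity in the source transfers to approximate stationarity in the target. Since the argument never uses an explicit formula for a minimizer, it may be a useful starting point for other smooth convex losses. We have not optimized the powers of $\kappa$.

## Appendix A. Preliminaries and technical lemmas

**Normalization.** Divide $X$ by $\sigma_X$ and $Y$ by $\sigma_Y$. This multiplies coefficients, $\rho$ and $\gamma$ by $\sigma_X/\sigma_Y$, divides $\varrho$ by $\sigma_X\sigma_Y$, and divides $\mathcal E$ and $\eta_0$ by $\sigma_Y^2$. The hypotheses and condition numbers are unchanged. In Appendices A–C we therefore assume $\sigma_X=\sigma_Y=1$. Then
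$$\kappa^{-1}I\preceq\Sigma_m\preceq I,\qquad\mathbb E(Y^{(m)})^2\le1,\qquad\eta_0=\kappa(1+\kappa\varrho)^2.$$
A least squares fit is an orthogonal projection of the response, so its second moment is at most that of the response. In particular, $\|\beta^\star\|,\|\beta_{\rm LS}\|\le\sqrt\kappa$.

**Standard facts.** We use two facts from [14, Sections 2.7, 2.8, 4.2 and 4.4].

- *Nets.* The unit sphere of $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points. Any matrix satisfies $\|\Gamma\|\le2\max x^\top\Gamma y$, where $x$ and $y$ range over such nets.
- *Bernstein's inequality.* If $(\xi_i,\xi_i')$ are $n$ i.i.d. pairs with sub-Gaussian norms at most $2$, then $\frac1n\sum_i\xi_i\xi_i'$ deviates from its mean by more than $s$ with probability at most $2e^{-cn\min\{s^2,s\}}$, for a universal $c>0$.

**Lemma A.1 (Second moments).** *Let $\zeta_1,\dots,\zeta_n\in\mathbb R^p$ be i.i.d. with $\|\zeta_1\|_{\psi_2}\le2$, and let $\Gamma=\frac1n\sum_i\zeta_i\zeta_i^\top-\mathbb E\zeta_1\zeta_1^\top$. With probability at least $1-\delta$,*
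$$\|\Gamma\|\lesssim\sqrt{(p+t)/n}+(p+t)/n.$$

*Proof.* Apply Bernstein's inequality to $(x^\top\zeta_i,y^\top\zeta_i)$ for each pair of net points. A union bound gives $\mathbb P(\|\Gamma\|>2s)\le2\cdot9^{2p}e^{-cn\min\{s^2,s\}}$. Take $s$ to be a large multiple of the claimed bound. ∎

For an unlabeled sample, we call $\|\widehat\Sigma_m-\Sigma_m\|$ its *error*. For a labeled sample and a subspace $L\subseteq\mathbb R^d$, its *error on $L$* is $\|\Gamma\|$ for $\zeta=(\Pi_LX,Y)\in L\times\mathbb R$, where $\Pi_L$ projects onto $L$. Lemma A.1 bounds these errors with $p=d$ and $p=\dim L+1$, respectively.

Half the gradient of the risk in domain $m$ is
$$G_m(\beta)=\mathbb E\big[X^{(m)}(\beta^\top X^{(m)}-Y^{(m)})\big].$$
In particular, $G_0(\beta)=\Sigma_0(\beta-\beta^\star)$. Let $\widehat G_m$ be the empirical version from the labeled sample. For all $u,\beta\in L$,
$$\big|u^\top(\widehat G_m-G_m)(\beta)\big|=\big|(u,0)^\top\Gamma\,(\beta,-1)\big|\le\|\Gamma\|\,\|u\|\,(1+\|\beta\|).\tag{3}$$

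**Lemma A.2 (Projection).** *Let $D$ and $\widehat D$ have the same size, with $\operatorname{rank}D\le r$. If $\widehat V$ holds the top $r$ left singular vectors of $\widehat D$, then $\|(I-\widehat V\widehat V^\top)D\|\le2\|\widehat D-D\|$.*

*Proof.* By Weyl's inequality, $\|(I-\widehat V\widehat V^\top)\widehat D\|=s_{r+1}(\widehat D)\le s_{r+1}(D)+\|\widehat D-D\|=\|\widehat D-D\|$. Now use the triangle inequality. ∎

## Appendix B. Proof of the main theorem

The oracle violates the equality constraint in (1) by
$$v=\|P\widehat\Sigma(\widetilde\beta-\beta^\star)\|.$$
We first bound the excess risk in terms of $v$, and then bound $v$.

### B.1 From constraint violation to excess risk

**Lemma B.1.** *Fix $\widetilde\beta$, $P$ and $\widehat\Sigma$, with $\dim\ker P\le k$ and $(2\kappa)^{-1}I\preceq\widehat\Sigma\preceq2\lambda_+I$. Let $\varrho\ge2\lambda_+\|\beta^\star\|$ and $n_0\ge(k+t)/3$. With probability at least $1-\delta$,*
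$$\mathcal E(\widehat\beta)\lesssim\eta_0\,\frac{k+t}{n_0}+\kappa^3v^2.$$

*Proof.* **(a) Feasible set.** Put $e=\widehat\Sigma^{-1}P\widehat\Sigma(\widetilde\beta-\beta^\star)$, so that $\|e\|_\Sigma\le\|e\|\le2\kappa v$. The point $\beta^\star+e$ lies in $K$, because
$$P\widehat\Sigma(\beta^\star+e)=P\widehat\Sigma\widetilde\beta,\qquad(I-P)\widehat\Sigma(\beta^\star+e)=(I-P)\widehat\Sigma\beta^\star,\qquad\|\widehat\Sigma\beta^\star\|\le\varrho.$$
Every $\beta\in K$ satisfies $\|\widehat\Sigma\beta\|\le\|P\widehat\Sigma\widetilde\beta\|+\varrho\le v+2\varrho$. Thus $K$ is nonempty, convex and compact, and
$$\|\widehat\beta\|\le2\kappa(v+2\varrho).\tag{4}$$
Moreover, $K$ lies in the fixed subspace $L=\operatorname{span}(\widetilde\beta)+\widehat\Sigma^{-1}\ker P$, of dimension at most $k+1$. By Lemma A.1, with probability at least $1-\delta$ the labeled target sample has error $\varepsilon_0\lesssim\sqrt{(k+t)/n_0}\lesssim1$ on $L$.

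**(b) First-order optimality.** Let $\Delta=\widehat\beta-(\beta^\star+e)\in L$. Since $\widehat\beta$ minimizes the empirical risk over the convex set $K$, we have $\Delta^\top\widehat G_0(\widehat\beta)\le0$. Also $G_0(\widehat\beta)=\Sigma_0(\Delta+e)$. By Cauchy–Schwarz and (3),
$$\|\Delta\|_\Sigma^2-\|\Delta\|_\Sigma\|e\|_\Sigma\le\Delta^\top G_0(\widehat\beta)\le\Delta^\top(G_0-\widehat G_0)(\widehat\beta)\le\varepsilon_0\sqrt\kappa\,\|\Delta\|_\Sigma\,(1+\|\widehat\beta\|).$$
It follows that
$$\|\widehat\beta-\beta^\star\|_\Sigma\le\|\Delta\|_\Sigma+\|e\|_\Sigma\le\varepsilon_0\sqrt\kappa\,(1+\|\widehat\beta\|)+4\kappa v.\tag{5}$$
By (4) and $\varepsilon_0\lesssim1$, the right side of (5) is $\lesssim\varepsilon_0\sqrt\kappa(1+\kappa\varrho)+\kappa^{3/2}v$. Squaring proves the lemma. ∎

### B.2 Proof of Theorem 1

**(a) Sampling errors.** Let $\varepsilon$ be the largest of three errors: those of the two unlabeled samples, and that of the labeled source sample on $\mathbb R^d$. By Lemma A.1, with probability at least $1-3\delta$,
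$$\varepsilon^2\lesssim\frac{d_\delta}{n_1}+\frac{d_\delta}{N_1}+\frac{d_\delta}{N_0},$$
and the unlabeled target and labeled source errors are at most $1/(2\kappa)=\lambda_-/2$. We work on this event.

Then $\widehat\Sigma_0$ meets the condition of Lemma B.1. Since $\widetilde\beta$ is a least squares fit over the range of $P$,
$$P\widehat G_1(\widetilde\beta)=0,\qquad\frac{\|\widetilde\beta\|^2}{2\kappa}\le\frac1{n_1}\sum_i(\widetilde\beta^\top X_i^{(1)})^2\le\frac1{n_1}\sum_i(Y_i^{(1)})^2\le2.\tag{6}$$
Hence both $1+\|\widetilde\beta\|$ and $\|\widetilde\beta-\beta^\star\|$ are at most $3\sqrt\kappa$.

**(b) The shift.** Let $A=H(W+bw_Y^\top)$. By Assumption 2, $(X^{(0)},Y^{(0)})$ has the law of $(X^{(1)}+AZ,\,Y^{(1)}+w_Y^\top Z)$, with $Z$ independent of $(X^{(1)},Y^{(1)})$. Therefore
$$\Sigma_0-\Sigma_1=AA^\top,\qquad G_0(\beta)-G_1(\beta)=A(A^\top\beta-w_Y).\tag{7}$$
From $\Sigma_0\preceq I$, $\mathbb E(Y^{(0)})^2\le1$ and the definition of $\kappa_{\rm ca}$, we get
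$$\kappa_{\rm ca}^{-1/2}\le s_r(A)\le\|A\|\le1,\qquad\|w_Y\|\le1.\tag{8}$$
Lemma A.2 with $\widehat D=\widehat\Sigma_0-\widehat\Sigma_1$ gives $\|PAA^\top\|\le4\varepsilon$. Multiplying on the right by $A(A^\top A)^{-1}$, whose norm is $1/s_r(A)$, gives $\|PA\|\le4\varepsilon\sqrt{\kappa_{\rm ca}}$.

**(c) The constraint violation.** Combine $\Sigma_0(\widetilde\beta-\beta^\star)=G_0(\widetilde\beta)$ with (7) and the normal equations in (6):
$$P\widehat\Sigma_0(\widetilde\beta-\beta^\star)=P(\widehat\Sigma_0-\Sigma_0)(\widetilde\beta-\beta^\star)+PA(A^\top\widetilde\beta-w_Y)+P(G_1-\widehat G_1)(\widetilde\beta).\tag{9}$$
By step (a), (8) and (3),
$$v\le3\sqrt\kappa\,\big(\varepsilon+\|PA\|+\varepsilon\big)\le18\sqrt{\kappa\kappa_{\rm ca}}\;\varepsilon.$$
The labeled target sample is independent of $(\widetilde\beta,P,\widehat\Sigma_0)$. Applying Lemma B.1 conditionally, with $k=r$, gives
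$$\mathcal E(\widehat\beta)\lesssim\eta_0\frac{r+t}{n_0}+\kappa^4\kappa_{\rm ca}\,\varepsilon^2$$
with probability at least $1-4\delta$. This proves Theorem 1. ∎

## Appendix C. Proof of the companion upper bounds

### C.1 Proof of Theorem 2

By Lemma B.1 with $k=r+1$, it is enough to bound $v$.

**(a) Sampling errors.** Let $\varepsilon$ be the largest error among the unlabeled sample of domain $1$ and the $M$ labeled samples that define $\widetilde\beta$, the latter on $\mathbb R^d$. With probability at least $1-(M+1)\delta$, we have $\varepsilon^2\lesssim d_\delta/\bar n+d_\delta/N_1$ and $\varepsilon\le1/(2\kappa)$. In particular, $\widehat\Sigma_1$ meets the condition of Lemma B.1.

Let $G$ and $\widehat G$ be the averages of $G_m$ and $\widehat G_m$ over the sources. The range of $P$ is orthogonal to $\widehat V$. So the argument for (6), averaged over the sources, gives $P\widehat G(\widetilde\beta)=0$ and $\|\widetilde\beta\|\le2\sqrt\kappa$.

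**(b) The shift.** The space $U=\operatorname{col}[h_1,F]$ contains $h_0,\dots,h_M$. With $H=(I-B)^{-1}$,
$$\Sigma_m=\operatorname{Cov}(H\epsilon_X)+\nu^2h_mh_m^\top,\qquad G_m(\beta)=\Sigma_m\beta-\nu^2h_m.$$
Hence $\Sigma_1\beta-G_m(\beta)\in U$ for all $\beta$ and all $m\ge0$. Since $G_0(\beta^\star)=0$, the vector $u=\Sigma_1(\widetilde\beta-\beta^\star)-G(\widetilde\beta)$ lies in $U$. Since $\|G(\beta)\|\le1+\|\beta\|$, it has norm at most $6\sqrt\kappa$.

Let $R=[\widehat h_m-h_m]_{m=1}^M$. Then $\|Ph_1\|\le\|R\|$, and Lemma A.2 gives $\|PF\|\le2\|\widehat F-F\|\le4\|R\|$. Therefore
$$\|Pu\|\le\frac{5\|R\|\,\|u\|}{s_{r+1}([h_1,F])}\le30\sqrt\kappa\,\kappa_{\rm aw}\,\nu\|R\|.$$

**(c) Bounding $R$.** Let $T_m=\sum_i(Y_i^{(m)})^2$. By Lemma A.1 with $p=1$, with probability at least $1-M\delta$ we have $T_m\ge\bar n\nu^2/2$ for all $m\ge1$. Condition on such labels. For unit vectors $x$ and $y$,
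$$x^\top Ry=\sum_{m,i}\frac{y_mY_i^{(m)}}{T_m}\;x^\top H\epsilon_{X,i}^{(m)}.$$
The variables $x^\top H\epsilon^{(m)}_{X,i}$ are independent and centered. Their sub-Gaussian norms are at most $1$, by Jensen's inequality applied to $H\epsilon_X=\mathbb E[X\mid\epsilon_X]$. The squared coefficients sum to $\sum_my_m^2/T_m\le2/(\bar n\nu^2)$. Hoeffding's inequality [14, Theorem 2.6.3] therefore gives $\mathbb P(|x^\top Ry|>s)\le2e^{-c\bar n\nu^2s^2}$. A union bound over at most $9^{d+M}\le9^{2d}$ pairs of net points yields $\nu\|R\|\lesssim\sqrt{d_\delta/\bar n}$ with probability at least $1-\delta$.

**(d) The constraint violation.** As in (9),
$$P\widehat\Sigma_1(\widetilde\beta-\beta^\star)=P(\widehat\Sigma_1-\Sigma_1)(\widetilde\beta-\beta^\star)+Pu+P(G-\widehat G)(\widetilde\beta).$$
Thus $v\lesssim\sqrt\kappa\,(\varepsilon+\kappa_{\rm aw}\sqrt{d_\delta/\bar n})$, and Lemma B.1 completes the proof. ∎

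### C.2 Proof of Theorem 3

Put $\Delta=\widehat\beta-\beta^\star$, $q=\sqrt{\ell/n_0}\le1$ and $a=\|\widetilde\beta-\beta_{\rm LS}\|_1$. We may assume $\Delta\ne0$.

**(a) Approximate sparsity.** The pair $((I-B^{(m)})X^{(m)},Y^{(m)})$ has the same law for $m=0,1$. If $\alpha$ is its least squares coefficient, then $\beta^\star-\beta_{\rm LS}=(B^{(1)}-B^{(0)})^\top\alpha$, which is supported on $S$. The choice of $\gamma$ gives $\|\widehat\beta-\beta_{\rm LS}\|_1\le\|\beta^\star-\beta_{\rm LS}\|_1+2a$. Hence $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1+2a$, and
$$g:=q\|\Delta\|_1\le2q\big(\sqrt r\,\|\Delta\|+a\big).\tag{10}$$

**(b) Sampling errors.** Let $\widehat C_m$ be the empirical version of $\Sigma_m$ from the labeled sample. The normal equations give $\widehat C_1(\widetilde\beta-\beta_{\rm LS})=(G_1-\widehat G_1)(\beta_{\rm LS})$. By Lemma A.1 and (3), with probability at least $1-\delta$ we have $\|\widehat C_1^{-1}\|\le2\kappa$ and $a\lesssim\kappa^{3/2}\sqrt{d\,d_\delta/n_1}$. Equivalently, $\sqrt\kappa\,qa\lesssim z$.

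For each nonempty $J\subseteq\{1,\dots,d\}$, apply Lemma A.1 to the labeled target sample on $\mathbb R^J+\operatorname{span}(\beta^\star)$, with failure probability $\delta d^{-|J|}$. These probabilities sum to less than $2\delta$. Outside the failure events, each error is $\lesssim q\sqrt{|J|}+q^2|J|$.

**(c) First-order optimality.** The oracle is feasible, so $\Delta^\top\widehat G_0(\widehat\beta)\le0$. Therefore
$$\|\Delta\|_\Sigma^2\le\Delta^\top(G_0-\widehat G_0)(\beta^\star)+\Delta^\top(\Sigma_0-\widehat C_0)\Delta.$$
By (3) with $|J|=1$, the first term is $\lesssim g(1+\|\beta^\star\|)$.

For the second term, let $s=\lceil\|\Delta\|_1^2/\|\Delta\|^2\rceil\le2\|\Delta\|_1^2/\|\Delta\|^2$. Split $\Delta$ into blocks $\Delta_1,\Delta_2,\dots$ of $s$ coordinates (the last possibly fewer), in decreasing order of magnitude. Since $\|\Delta_{j+1}\|\le\|\Delta_j\|_1/\sqrt s$, we have $\sum_j\|\Delta_j\|\le2\|\Delta\|$. Applying (b) to each pair of blocks, the second term is $\lesssim(q\sqrt s+q^2s)\|\Delta\|^2\lesssim g\|\Delta\|+g^2$.

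Using $\|\Delta\|\le\sqrt\kappa\|\Delta\|_\Sigma$ and Young's inequality, we obtain
$$\|\Delta\|_\Sigma^2\lesssim g(1+\|\beta^\star\|)+\kappa g^2.$$
Insert (10), together with $\|\Delta\|\le\min\{\sqrt\kappa\|\Delta\|_\Sigma,2\rho\}$ and $\|\beta^\star\|\le\min\{\rho,\sqrt\kappa\}$. This gives
$$\|\Delta\|_\Sigma^2\lesssim q\sqrt{\kappa r}\,(1+\rho)\|\Delta\|_\Sigma+\kappa rq^2\rho^2+z+z^2.$$
A second use of Young's inequality completes the proof. ∎

## Appendix D. Proof of the lower bounds

By scaling, take $\sigma=1$. Let $a=(8\max\{r,n_0\})^{-1/2}$, and let $e_1,\dots,e_d$ be the standard basis. For $\omega\in\{\pm1\}^r$, put $\theta_\omega=a\sum_{j\le r}\omega_je_j$, so that $\|\theta_\omega\|^2=ra^2\le1/8$.

**1. Designing the instances.** All noise variables are standard Gaussian unless specified otherwise.

- *CA shift.* Take $B=0$, $b=0$, $W=[e_1,\dots,e_r]$ and $w_Y=a\omega$. Then $\Sigma_0=I+WW^\top$ and $\beta^\star=\theta_\omega/2$. In the target, $Y\mid X\sim\mathcal N(\beta^{\star\top}X,\,1+ra^2/2)$.
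- *AW shift.* Take $B=0$ and $b^{(j+1)}=e_d+e_j$ for $1\le j\le r$. Take $b^{(m)}=e_d$ in the other sources, and $b^{(0)}=e_d+\theta_\omega$. Then $\Sigma_0=I+b^{(0)}b^{(0)\top}$ and $\beta^\star=b^{(0)}/(2+ra^2)$. In the target, $X\mid Y\sim\mathcal N(b^{(0)}Y,I)$.
- *SC shift.* Take $b=\theta_{(1,\dots,1)}$ and $\epsilon_X\sim\mathcal N(0,I-bb^\top)$. Take $I-B^{(1)}=\operatorname{diag}(2I_r,I_{d-r})$ and $I-B^{(0)}=\operatorname{diag}(\omega,1,\dots,1)$. Then $\Sigma_0=I$ and $\beta^\star=\theta_\omega$. In the target, $Y\mid X\sim\mathcal N(\beta^{\star\top}X,\,1-ra^2)$.

In each family, $\Sigma_0\succeq I$ and $\omega_j\beta_j^\star\ge a/3$ for $j\le r$. Among the available samples, only the labeled target sample has a law that depends on $\omega$.

**2. Bounding the divergence.** Suppose that $\omega$ and $\omega'$ differ in one coordinate. The conditional laws above give a Kullback–Leibler divergence per labeled target observation of at most $a^2$, $2a^2$ and $3a^2$, respectively. The divergence between the full data laws is thus at most $3/8$. By Pinsker's inequality, their total variation distance is at most $1/2$.

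**3. Concluding.** Draw $\omega$ uniformly. By step 2, for each $j\le r$ we have $\omega_j\widehat\beta_j\le0$ with probability at least $1/4$. On that event, $(\widehat\beta_j-\beta_j^\star)^2\ge a^2/9$. The average excess risk is therefore at least $ra^2/36=\min\{1,r/n_0\}/288$, which proves Theorem 4. ∎
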